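# Sharp Dimension Thresholds for Generic Well-Posedness in Convex Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether almost every linear perturbation of a convex set optimization problem is well-posed at all of its minimal solutions. The feasible set is a compact convex subset of $\mathbb R^n$. The objective is a continuous cone-convex map with compact convex values in $\mathbb R^m$, $m\ge2$, and the ordering cone is closed, convex, pointed and solid. For the lower set order, the answer is affirmative for all such problems if and only if $n\le3$. For the upper set order, it is affirmative if and only if $n\le2$. Above these thresholds there are problems that remain ill-posed at some minimal solution under every small linear perturbation. For Lipschitz objectives the condition becomes $n\le m+1$ for both orders, except that we do not decide the cases $(m,n)=(2,4),(3,5)$ for the lower order.

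*2020 Mathematics Subject Classification.* Primary 49K40; Secondary 49J53, 90C31, 52A20

*Keywords.* Set optimization, Well-posedness, Linear perturbation, Scalarization, Cap covering

## 1. Introduction

Under the set criterion of Kuroiwa [1], two decisions are compared through their whole sets of outcomes. The two standard comparisons are the lower order, which looks at the best outcomes, and the upper order, which looks at the worst ones. The latter describes set-based robustness in uncertain multiobjective optimization, see [2].

A problem is well-posed at a minimal solution if decisions that are almost as good as this solution must be close to it. Zhang et al. [3] related the well-posedness of set optimization problems to that of scalar problems. Gutiérrez et al. [4] and Long et al. [5] developed the pointwise theory, and Han and Huang [6] studied well-posedness and stability under convexity assumptions. Khoshkhabar-amiranloo and Khorram [7] characterized Levitin–Polyak (LP) well-posedness by a distance-type scalarization. Yao and Li [8] extended this characterization to coradiant ordering sets, and Peng et al. [9] treated parametric problems ordered by improvement sets. For continuous compact problems, well-posedness amounts to strict minimality of the solution. The usual way to secure it at all solutions is to assume strict convexity, see [8, Propositions 3.12, 3.13 and 5.7].

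These results do not say whether a typical convex problem is well-posed. A continuous scalar problem on a compact subset of $\mathbb R^n$ becomes well-posed after almost every linear perturbation; see [10] for a survey of generic results. For convex vector problems, Rocca [11] proved that well-posedness at some efficient point is generic in a space of objective functions. In finite dimensions, the theorem of Ewald, Larman and Rogers [12] on boundary segments of convex bodies gives well-posedness at all efficient points after almost every linear perturbation (Remark 4.5). Neither the scalar nor the vector result restricts the number of variables.

In this paper, we show that for set optimization the number of variables is decisive. Consider the following statement about a class of problems with $n$ variables and $m\ge2$ criteria:

> For every problem in the class, almost every linear perturbation is LP well-posed at all of its minimal solutions.

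For convex problems with compact convex domain and values, we prove the following.

| Objective | Order | Statement holds | Statement fails |
|---|---|---|---|
| continuous | lower | $n\le3$ | $n\ge4$ |
| continuous | upper | $n\le2$ | $n\ge3$ |
| Lipschitz | upper | $n\le m+1$ | $n\ge m+2$ |
| Lipschitz | lower, $m\ge4$ | $n\le m+1$ | $n\ge m+2$ |
| Lipschitz | lower, $m=2,3$ | $n\le m+1$ | $n\ge m+3$ |

The table is valid for every closed convex pointed solid ordering cone. When the statement holds, the exceptional perturbations also form a set of first category. When it fails, they can fill a neighbourhood of zero. The case $n=m+2$ of the last row is left open.

The positive results use the cap covering method of [12], in a form close to its refinement by Fu, Pokorný and Rataj [13]. The new difficulty is that a minimal solution of a set problem is in general supported only by several linear scalarizations acting together. With three variables and the lower order, we overcome this by intersecting two transversal coverings. With four variables, we construct a set that is thin for three moving scalarizations at once and still meets an open set of lines. The digit coding in this construction goes back to Whitney [14].

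Section 2 contains the definitions and three covering lemmas. In Section 3, we use linear scalarization to reduce ill-posedness to the existence of certain segments. In Section 4, we prove the positive results. In Section 5, we construct the counterexamples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $\operatorname{vol}$ for outer Lebesgue measure. When two objects are compared, $\Delta$ denotes the value at the second minus the value at the first. The letter $C$ denotes constants, which may change from line to line and never depend on the scale $\varepsilon$ or on the objects compared. A set is *negligible* if it is contained in a countable union of closed null sets. A negligible set is both null and of first category.

Throughout, $m\ge2$ and $K\subseteq\mathbb R^m$ is a closed convex pointed solid cone with dual cone $K^*$. We choose coordinates so that
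$$e_1\in\operatorname{int}K,\qquad (1,r)\in K^*\ \text{ for all } r\in\mathbb R^{m-1},\ |r|\le4 .$$
To do so, complete a vector of $\operatorname{int}K$ by a sufficiently long basis of the kernel of a functional in $\operatorname{int}K^*$. The set $\Lambda:=\{\lambda\in K^*:\lambda\cdot e_1=1\}$ is a compact base of $K^*$. For $A,B\subseteq\mathbb R^m$, put
$$A\le^lB\iff B\subseteq A+K,\qquad A\le^uB\iff A\subseteq B-K.$$
The symbol $\star$ stands for $l$ or $u$.

**Definition 2.1.** The class $\mathcal C_n^\star$ consists of all pairs $(F,M)$ such that $M\subseteq\mathbb R^n$ is nonempty, compact and convex, $F:M\rightrightarrows\mathbb R^m$ is Hausdorff continuous with nonempty compact convex values, and
$$F(tx+(1-t)x')\le^\star tF(x)+(1-t)F(x'),\qquad x,x'\in M,\ t\in[0,1].$$
We call $F$ *Lipschitz* if it is Lipschitz for the Hausdorff distance.

For a linear map $T:\mathbb R^n\to\mathbb R^m$, consider
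$$(\mathbf{SOP}_T)\qquad \min_{x\in M}F_T(x),\qquad F_T(x):=F(x)+Tx.$$
As in [8, Theorem 5.6], the feasible set is the domain of the objective, so minimizing sequences are taken in $M$.

**Definition 2.2.** Let $\bar x\in M$.

(i) $\bar x$ is a *minimal solution* if $F_T(x)\le^\star F_T(\bar x)$ implies $F_T(\bar x)\le^\star F_T(x)$. It is *strict* if $F_T(x)\le^\star F_T(\bar x)$ implies $x=\bar x$.

(ii) $(\mathbf{SOP}_T)$ is *LP well-posed* at a minimal solution $\bar x$ if $x_k\to\bar x$ whenever $x_k\in M$ and $F_T(x_k)\le^\star F_T(\bar x)+d_k$, with $d_k\in K\setminus\{0\}$ and $d_k\to0$.

(iii) $\mathcal I^\star(F,M)$ is the set of all $T$ for which $(\mathbf{SOP}_T)$ fails to be LP well-posed at some minimal solution.

**Remark 2.3.** In [8], the ordering set is a closed coradiant set $D$ with $D+D\subseteq D$. Theorems 5.6, 5.10 and 5.13 there assume $D+D(0)=D$, where $D(0)$ is the cone generated by $D$, and $F(\bar x)\subseteq\operatorname{cl}(F(\bar x)+D)$. If $F(\bar x)$ is compact, these assumptions force $D$ to be a convex cone. Indeed, there are $y_k\in F(\bar x)$ with $y_j-y_k\in D$ for $j<k$. A convergent subsequence gives $0\in D$, and hence $D=D(0)$. Thus cones cover the compact-valued case of those theorems.

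The next lemma is a version of the cap covering argument of [12]; compare [13, Section 3]. We prove the form that we need.

**Lemma 2.4.** *Let $\phi_\pm$ be proper convex functions on $\mathbb R^N$. Let $Z$ be a nonempty set of triples $(p,x_+,x_-)\in(L\mathbb B)^3$ with $x_\pm\in\partial\phi_\pm(p)$. For $0<\varepsilon\le1$, the following statements hold with $C=C(N,L)$.*

*(i) There are a finite partition $\{Z_j\}$ of $Z$ and ellipsoids $E_j\supseteq\varepsilon\mathbb B$ centred at zero such that $\sum_j\operatorname{vol}E_j\le C$ and any two triples in $Z_j$ satisfy*
$$|\Delta p|\le C\varepsilon,\qquad \Delta x_\pm\in E_j,\qquad |\Delta p\cdot\Delta x_\pm|\le C\varepsilon^2 .$$

*(ii) This partition can be refined into at most $C\varepsilon^{-N}$ parts, on each of which also $|\Delta(x_+-x_-)|\le\varepsilon$.*

*Proof.* (i) Replacing $\phi_\pm$ by the suprema of their affine minorants given by $Z$, we may assume that they are $L$-Lipschitz. Put $\phi:=\phi_++\phi_-+\frac12|\cdot|^2$. For $p\in L\mathbb B$, define
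$$G_p(z):=\phi(p)+\phi^*(z)-p\cdot z,\qquad S_p:=\{z:G_p(z)\le\varepsilon^2\}.$$
The convex function $G_p$ is nonnegative. For $z_0\in\partial\phi(p)$ it satisfies
$$|z|-3L-\tfrac12\le G_p(z)\le\tfrac12|z-z_0|^2 .$$
Thus $S_p$ contains a ball of radius $\varepsilon$ and lies in $(3L+2)\mathbb B$. By John's theorem, there are a point $c_p$ and an ellipsoid $A_p$ centred at zero with $c_p+A_p\subseteq S_p\subseteq c_p+NA_p$. In particular, $\varepsilon\mathbb B\subseteq NA_p$.

Choose a maximal family $\{p_j\}\subseteq L\mathbb B$ for which the sets $c_{p_j}+\frac12A_{p_j}$ are disjoint. It is finite, and $\sum_j\operatorname{vol}A_{p_j}\le C$. Assign each triple $(p,x_+,x_-)$ to an index $j$ for which $c_p+\frac12A_p$ and $c_{p_j}+\frac12A_{p_j}$ have a common point $w$.

The function $h:=G_{p_j}-G_p$ is affine with gradient $p-p_j$, and $|h(w)|\le\varepsilon^2$. Moreover, $h\ge-\varepsilon^2$ on $w+\frac12A_p$ and $h\le\varepsilon^2$ on $w+\frac12A_{p_j}$. Hence
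$$|(p-p_j)\cdot a|\le4\varepsilon^2,\qquad a\in A_p\cup A_{p_j}.\tag{1}$$
The point $z:=x_++x_-+p$ satisfies $G_p(z)=0$, so it lies in $w+(N+1)A_p$. Put $\gamma_\pm:=\phi_\pm(p_j)-\phi_\pm(p)-x_\pm\cdot(p_j-p)\ge0$. Then
$$\gamma_++\gamma_-+\tfrac12|p-p_j|^2=G_{p_j}(z)=h(z)\le(4N+5)\varepsilon^2.\tag{2}$$

Fix $x^j_\pm\in\partial\phi_\pm(p_j)$ and put $z_j:=x^j_++x^j_-+p_j$, so that $G_{p_j}(z_j)=0$. The inequality $\phi^*(a+a'+a'')\le\phi_+^*(a)+\phi_-^*(a')+\frac12|a''|^2$ gives $G_{p_j}(z_j+x_\pm-x^j_\pm)\le\gamma_\pm$. By (2) and convexity,
$$x_\pm-x^j_\pm\in(4N+5)(S_{p_j}-z_j)\subseteq2N(4N+5)A_{p_j}.$$
Together with (1) and (2), this proves (i) with $E_j:=4N(4N+5)A_{p_j}$.

(ii) On $Z_j$, the vector $x_+-x_-$ stays in a translate of $2E_j$. Since $E_j\supseteq\varepsilon\mathbb B$, this translate meets at most $C\varepsilon^{-N}\operatorname{vol}E_j$ cubes of a grid of cubes of diameter $\varepsilon$. Subdivide $Z_j$ accordingly. □

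**Lemma 2.5.** *Let $x_\pm,\nu_1,\dots,\nu_k$ be bounded maps from a set $Z$ to $\mathbb R^N$, and put $V:=x_+-x_-$. Suppose that, for some $L>0$ and all $\zeta,\zeta'\in Z$ and $t\in\mathbb R^k$,*
$$\Big|\sum_it_i\nu_i(\zeta)\Big|\ge\frac{|t|}L,\qquad \nu_i(\zeta)\cdot(x_\pm(\zeta')-x_\pm(\zeta))\le0\quad(1\le i\le k).$$
*Then, for $0<\varepsilon\le1$, the set $V(Z)$ is covered by at most $C\varepsilon^{k-N}$ plates of the form*
$$\{V(\zeta)+y:\ |y|\le\varepsilon,\ |\nu_i(\zeta)\cdot y|\le C\varepsilon^2\ (1\le i\le k)\},\qquad\zeta\in Z .$$

*Proof.* Apply Lemma 2.4 (ii) to the support functions of $x_\pm(Z)$ and the triples $(\sum_it_i\nu_i(\zeta),x_+(\zeta),x_-(\zeta))$ with $t\in[1,2]^k$. Since $|\Delta p|\le C\varepsilon$ on each part, the triples of any one $\zeta$ meet at least $\varepsilon^{-k}/C$ parts. Let $Z_0\subseteq Z$ be a maximal set of elements no two of which meet a common part. It has at most $C\varepsilon^{k-N}$ elements.

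Every $\zeta'$ shares a part with some $\zeta\in Z_0$. Let $p'$ and $p$ be the first entries of the corresponding triples. Then $|\Delta V|\le\varepsilon$. Also $p'\cdot\Delta x_\pm\ge0$, so $p\cdot\Delta x_\pm\ge-C\varepsilon^2$. Each number $\nu_i(\zeta)\cdot\Delta x_\pm$ is nonpositive and $t_i\ge1$, so each of them lies in $[-C\varepsilon^2,0]$. Thus $V(\zeta')$ belongs to the plate of $\zeta$. □

For $k=1$, the plates have total volume at most $C\varepsilon^2$, so $V(Z)$ is null. This conclusion is stable in the following sense.

**Lemma 2.6.** *There is a function $\Theta$, depending only on $N$, with $\Theta(\eta)\to0$ as $\eta\to0$ and with the following property. If maps $x_\pm:Z\to\mathbb B\subseteq\mathbb R^N$ and unit vectors $\nu(\zeta)$ satisfy*
$$\nu(\zeta)\cdot(x_\pm(\zeta')-x_\pm(\zeta))\le\eta,\qquad\zeta,\zeta'\in Z,$$
*then $V:=x_+-x_-$ satisfies $\operatorname{vol}V(Z)\le\Theta(\eta)$.*

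*Proof.* Otherwise, there are such families $Z_j$ with $\eta_j\to0$ and $\operatorname{vol}V(Z_j)\ge\delta>0$. Regard $Z_j$ as a set of triples $(x_+,x_-,\nu)$. A subsequence of their closures converges in the Hausdorff distance to a compact set $Z$, which satisfies the hypothesis with $\eta=0$. By Lemma 2.5, the compact set $V(Z)$ is null, so it has a neighbourhood of volume less than $\delta$. This neighbourhood contains $V(Z_j)$ for large $j$ in the subsequence, a contradiction. □

## 3. Scalarization of convex set optimization under linear perturbations

Let $(F,M)\in\mathcal C^\star_n$. For $\lambda\in\Lambda$, define
$$f_\lambda(x):=\min_{y\in F(x)}\lambda\cdot y\ \ \text{ if }\star=l,\qquad f_\lambda(x):=\max_{y\in F(x)}\lambda\cdot y\ \ \text{ if }\star=u,$$
and put $f^T_\lambda(x):=f_\lambda(x)+\lambda\cdot Tx$. These functions are jointly continuous. By the separation theorem,
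$$F_T(x)\le^\star F_T(x')\iff f^T_\lambda(x)\le f^T_\lambda(x')\ \text{ for all }\lambda\in\Lambda.\tag{3}$$
In the same way, the convexity condition in Definition 2.1 is equivalent to the convexity of all $f_\lambda$. Minimal solutions always exist, since any minimizer of $\int_\Lambda f^T_\lambda\,d\lambda$ is one.

**Proposition 3.1.** *$(\mathbf{SOP}_T)$ is LP well-posed at a minimal solution $\bar x$ iff $\bar x$ is strict.*

*Proof.* If $F_T(x)\le^\star F_T(\bar x)$, then the constant sequence $x_k=x$ satisfies the condition in Definition 2.2 (ii) with $d_k=e_1/k$. So well-posedness implies strictness. Conversely, by continuity and (3), every cluster point $x$ of a sequence as in Definition 2.2 (ii) satisfies $F_T(x)\le^\star F_T(\bar x)$. As $M$ is compact, strictness implies convergence to $\bar x$. □

We call $\bar x$ *weak minimal* for $T$ if $\max_{\lambda\in\Lambda}(f^T_\lambda(x)-f^T_\lambda(\bar x))\ge0$ for all $x\in M$. Minimal solutions are weak minimal. A nondegenerate segment in $M$ is *flat* for $T$ if its points are weak minimal and all $f^T_\lambda$ are constant on it.

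The following lemma is a classical consequence of Helly's theorem, see [15].

**Lemma 3.2.** *If $\bar x$ is weak minimal for $T$, then it minimizes on $M$ a finite convex combination $\sum_i\mu_if^T_{\lambda_i}$ with $\lambda_i\in\Lambda$ and $\mu_i>0$.*

*Proof.* For $\delta>0$, the compact convex sets $\{x\in M:f^T_\lambda(x)\le f^T_\lambda(\bar x)-\delta\}$, $\lambda\in\Lambda$, have empty intersection. By Helly's theorem, so do some $n+1$ of them. Separation gives convex weights with $\sum_{i=1}^{n+1}\mu_i(f^T_{\lambda_i}-f^T_{\lambda_i}(\bar x))\ge-\delta$ on $M$. Let $\delta\to0$, pass to convergent subsequences and discard the zero weights. □

Write the points of $\mathbb R^n$ as $(w,s)\in\mathbb R^{n-1}\times\mathbb R$. For $b\in\mathbb R^m$, put $T_b(w,s):=sb$. Let $U=U(F,M)$ be the set of all $b$ for which some segment
$$\sigma_b(s)=(w_b+sv_b,\,s),\qquad|s|\le1,$$
is flat for $T_b$.

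**Lemma 3.3.** *If $U(F,M)$ is null for all $(F,M)\in\mathcal C^\star_n$, then $\mathcal I^\star(F,M)$ is negligible for all $(F,M)\in\mathcal C^\star_n$. The same holds within the subclass of Lipschitz maps.*

*Proof.* Let $T\in\mathcal I^\star(F,M)$. By Proposition 3.1, there are a minimal solution $\bar x$ and $x\ne\bar x$ with $F_T(x)\le^\star F_T(\bar x)$. By convexity and minimality, $[\bar x,x]$ is flat for $T$.

For an index $j$ and rationals $\alpha<\beta$, let $\mathcal J$ be the set of $T$ that have a flat segment whose endpoints have $j$th coordinates $\alpha$ and $\beta$. These countably many sets cover $\mathcal I^\star(F,M)$. They are closed by compactness and continuity. After an affine change of variables, we may assume $j=n$, $\alpha=-1$ and $\beta=1$. For every $T$ with zero last column, $\{b:T+T_b\in\mathcal J\}=U(F_T,M)$. By Fubini's theorem, $\mathcal J$ is null. □

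For each $b\in U$, we fix one segment $\sigma_b$ and put $w_b^\pm:=w_b\pm v_b$. Since we estimate outer measures, this choice and the later ones need not be measurable. Flatness gives
$$f_\lambda(\sigma_b(s))=f_\lambda(\sigma_b(0))-s\,\lambda\cdot b.\tag{4}$$
In particular, $U$ is bounded. Let $Q_\lambda(b)$ be the convex set of all $q\in\mathbb R^{n-1}$ such that
$$f_\lambda(w,s)\ge f_\lambda(\sigma_b(s))+q\cdot(w-w_b-sv_b),\qquad(w,s)\in M,\ |s|\le1.$$

**Lemma 3.4.** *Extend $f_\lambda$ by $+\infty$ outside $M$, and let $b,b'\in U$.*

*(i) If $(q,q_n)\in\partial f_\lambda(\sigma_b(0))$, then $q\in Q_\lambda(b)$.*

*(ii) If $q\in Q_\lambda(b)$ and $q'\in Q_\lambda(b')$, then*
$$0\le f_\lambda(\sigma_{b'}(\pm1))-f_\lambda(\sigma_b(\pm1))-q\cdot\Delta w^\pm\le\Delta q\cdot\Delta w^\pm,\tag{5}$$
$$|\lambda\cdot\Delta b+q\cdot\Delta v|\le\max_\pm\,\Delta q\cdot\Delta w^\pm.\tag{6}$$

*Proof.* (i) The function $f_\lambda$ is affine on the segment. Hence an affine minorant that is exact at the midpoint is exact on the whole segment.

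(ii) The two inequalities in (5) follow from the definitions of $Q_\lambda(b)$ and $Q_\lambda(b')$. By (4), the two middle terms in (5) differ by $2|\lambda\cdot\Delta b+q\cdot\Delta v|$. This gives (6). □

## 4. Well-posedness of convex set optimization under linear perturbations

We first treat Lipschitz objectives.

**Proposition 4.1.** *Let $(F,M)\in\mathcal C^\star_n$ with $n\le m+1$. If the functions $f_\lambda$, $\lambda\in\Lambda$, have a common Lipschitz constant on $M$, then $U$ is null.*

*Proof.* Adding zero coordinates to $w$, we may assume that $n=m+1$. Each $f_\lambda$ has a convex Lipschitz extension to $\mathbb R^n$ with the same constant. So, by Lemma 3.4 (i), each $Q_\lambda(b)$ has an element of norm at most $C$.

Fix a basis $\lambda_1,\dots,\lambda_m\in\Lambda$ of $\mathbb R^m$, and choose such elements $q_i(b)\in Q_{\lambda_i}(b)$. Define uniformly bounded matrices $P_b$ and vectors $y_\pm(b)\in\mathbb R^m$ by
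$$P_b\lambda_i=q_i(b),\qquad\lambda_i\cdot y_\pm(b)=f_{\lambda_i}(\sigma_b(\pm1))\qquad(1\le i\le m).$$
By (4), $y_+(b)-y_-(b)=-2b$.

Let $\Lambda_0$ be a countable dense subset of $\Lambda$. Let $U''$ be the set of $b\in U$ such that $Q_\lambda(b)=\{P_b\lambda\}$ for all $\lambda\in\Lambda_0$. Then $U\setminus U''$ is a countable union of sets $U'$ of the following kind: there are fixed $\lambda_0\in\Lambda_0$ and $L>0$, and vectors $q_0(b)\in Q_{\lambda_0}(b)$, with
$$|q_0(b)|\le L,\qquad|q_0(b)-P_b\lambda_0|\ge1/L\qquad(b\in U').$$

Put $I:=\{0,\dots,m\}$ when working on $U'$, and $I:=\{1,\dots,m\}$ when working on $U''$. Lemma 2.4 applies to the triples $(\sum_{i\in I}q_i(b),w_b^+,w_b^-)$ and the functions
$$\phi_\pm(p):=\max\Big\{p\cdot w-\sum_{i\in I}f_{\lambda_i}(w,\pm1):(w,\pm1)\in M\Big\}.$$
Let $b,b'$ lie in the same part. The numbers $\Delta q_i\cdot\Delta w^\pm$ are nonnegative by (5), and their sum over $I$ is at most $C\varepsilon^2$. Hence (5) gives
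$$\Delta y_\pm=P_b^\top\Delta w^\pm+O(\varepsilon^2),\qquad\Delta b=-P_b^\top\Delta v+O(\varepsilon^2).\tag{7}$$
By symmetry, (7) also holds with $P_{b'}$ in place of $P_b$.

*Step 1: $U'$ is null.* We use the refined partition of Lemma 2.4 (ii). By (6) for $\lambda_0$ and by (7),
$$|\Delta v|\le\varepsilon,\qquad|(q_0(b)-P_b\lambda_0)\cdot\Delta v|\le C\varepsilon^2 .$$
Fix $b$ and let $b'$ run through its part. By (7), this part lies within distance $C\varepsilon^2$ of an $(m-1)$-dimensional disc of radius $C\varepsilon$. Its volume is therefore at most $C\varepsilon^{m+1}$. There are at most $C\varepsilon^{-m}$ parts, so $\operatorname{vol}U'\le C\varepsilon$ for all $\varepsilon\in(0,1]$.

*Step 2: $U''$ is null.* We use the partition of Lemma 2.4 (i). By continuity, $P_b\lambda\in Q_\lambda(b)$ for all $b\in U''$ and all $\lambda\in\Lambda$. By Lemma 3.2, the points of $\sigma_b$ minimize a convex combination $\sum_k\mu_kf^{T_b}_{\hat\lambda_k}$. Put $\bar\lambda_b:=\sum_k\mu_k\hat\lambda_k\in\Lambda$. Since $T_b$ depends only on $s$, every $b'$ in the same part as $b$ satisfies
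$$0\le\sum_k\mu_k\big(f_{\hat\lambda_k}(\sigma_{b'}(\pm1))-f_{\hat\lambda_k}(\sigma_b(\pm1))\big)\le P_{b'}\bar\lambda_b\cdot\Delta w^\pm\le\bar\lambda_b\cdot\Delta y_\pm+C\varepsilon^2.\tag{8}$$

Fix $b_j$ in the $j$th part. By (7), on this part
$$y_\pm(b)-y_\pm(b_j)\in W_j:=P_{b_j}^\top E_j+C\varepsilon\mathbb B,$$
where we take $C\ge1$. Covering $E_j$ by $C\varepsilon^{-m}\operatorname{vol}E_j$ cubes of diameter $\varepsilon$ shows that $\operatorname{vol}W_j\le C\operatorname{vol}E_j$. By John's theorem, $W_j\subseteq A_j\mathbb B$ for an invertible matrix $A_j$ with $|\det A_j|\le C\operatorname{vol}E_j$. Since $A_j\mathbb B\supseteq\varepsilon\mathbb B$ and $|\bar\lambda_b|\ge1$, we have $|A_j^\top\bar\lambda_b|\ge\varepsilon$.

By (8), Lemma 2.6 applies with $\eta=C\varepsilon$ to
$$x_\pm(b):=A_j^{-1}(y_\pm(b)-y_\pm(b_j)),\qquad\nu(b):=-A_j^\top\bar\lambda_b/|A_j^\top\bar\lambda_b| .$$
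Here $x_+(b)-x_-(b)=-2A_j^{-1}(b-b_j)$. So the $j$th part has volume at most $C\,\Theta(C\varepsilon)\operatorname{vol}E_j$. Summing over $j$ gives $\operatorname{vol}U''\le C\,\Theta(C\varepsilon)$, which tends to zero with $\varepsilon$. □

From Lemma 3.3 and Proposition 4.1, we obtain the following theorem.

**Theorem 4.2.** *Let $\star\in\{l,u\}$ and $(F,M)\in\mathcal C^\star_n$. If $F$ is Lipschitz and $n\le m+1$, then $\mathcal I^\star(F,M)$ is negligible.*

For continuous objectives, $Q_\lambda(b)$ may be empty when $\sigma_b$ lies on the boundary of $M$, and a different argument is needed. Let $n=3$, and let $U_\partial$ be the set of $b\in U$ for which $\sigma_b(0)$ is a boundary point of $M$. A supporting plane at this point contains the segment. So there is a unit vector $\nu_b\in\mathbb R^2$ with
$$\nu_b\cdot(w-w_b-sv_b)\le0,\qquad(w,s)\in M.\tag{9}$$

**Lemma 4.3.** *Let $(F,M)\in\mathcal C^l_3$ and $U'\subseteq U_\partial$. For $b\in U'$, let $\lambda_b\in\Lambda$ and $q_b\in Q_{\lambda_b}(b)$ be given, with $\sup_b|q_b|<\infty$. Then, for $0<\varepsilon\le1$, the set $\{(v_b,b):b\in U'\}\subseteq\mathbb R^{m+2}$ is covered by at most $C\varepsilon^{-m}$ plates*
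$$\{(v_b,b)+y:\ |y|\le\varepsilon,\ |(\nu_b,0)\cdot y|\le C\varepsilon^2,\ |(q_b,\lambda_b)\cdot y|\le C\varepsilon^2\},\qquad b\in U'.$$

*Proof.* Choose $y_b\in F(\sigma_b(0))$ with $\lambda_b\cdot y_b=f_{\lambda_b}(\sigma_b(0))$. For the lower order, $f_\lambda$ is a minimum over the values of $F$. Hence (4) and the definition of $Q_{\lambda_b}(b)$ give
$$\lambda_b\cdot(y_{b'}\mp b')\ge f_{\lambda_b}(\sigma_{b'}(\pm1))\ge\lambda_b\cdot(y_b\mp b)+q_b\cdot\Delta w^\pm .$$
By this inequality and (9), Lemma 2.5 applies with $N=m+2$, $k=2$ and
$$x_\pm(b):=\tfrac12(w_b^\pm,\,-y_b\pm b),\qquad\nu_1(b):=(\nu_b,0),\qquad\nu_2(b):=(q_b,\lambda_b).$$
The two normals are uniformly independent because $|\lambda_b|\ge1$ and $q_b$ is bounded. Finally, $x_+(b)-x_-(b)=(v_b,b)$. □

**Theorem 4.4.** *Let $(F,M)\in\mathcal C^\star_n$. If $\star=l$ and $n\le3$, or if $\star=u$ and $n\le2$, then $\mathcal I^\star(F,M)$ is negligible.*

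*Proof.* By Lemma 3.3, it suffices to show that $U$ is null.

*Step 1: relative interiors of faces.* Let $\Phi$ be a face of $M$, possibly $M$ itself. We claim that the set of $b\in U$ with $\sigma_b(0)\in\operatorname{ri}\Phi$ is null. Take increasing compact convex sets $M_k\subseteq\operatorname{ri}\Phi$ whose interiors relative to $\operatorname{aff}\Phi$ cover $\operatorname{ri}\Phi$. The functions $f_\lambda$ are convex and uniformly bounded on $\Phi$, so they have a common Lipschitz constant on each $M_k$.

For each $b$ under consideration, $\sigma_b$ lies in $\Phi$, and $\sigma_b([-1/k,1/k])\subseteq M_k$ for large $k$. This subsegment is flat for the problem restricted to $M_k$. After the substitution $s'=ks$, the vector $b/k$ belongs to the set $U$ of the restricted problem. Since $n\le3\le m+1$, Proposition 4.1 proves the claim.

If $\dim M\le2$, then $M$ has only countably many faces of positive dimension, and the proof is complete. It remains to show that $U_\partial$ is null when $\star=l$ and $n=\dim M=3$.

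*Step 2: one supporting scalarization.* Consider those $b\in U_\partial$ for which $0\in Q_{\lambda_b}(b)$ for some $\lambda_b\in\Lambda$. Apply Lemma 4.3 with $q_b=0$. The projection of a plate onto the last $m$ coordinates has diameter at most $2\varepsilon$, and has width at most $C\varepsilon^2$ in one direction. So these $b$ form a set of volume at most $C\varepsilon^{-m}\varepsilon^{m+1}$, which is therefore null.

*Step 3: several supporting scalarizations.* Let $b$ be any other point of $U_\partial$. The subdifferential of a finite sum of proper convex functions with the same domain is the sum of their subdifferentials [16, Theorem 23.8]. Hence Lemmas 3.2 and 3.4 (i) give $\lambda_i\in\Lambda$, positive convex weights $\mu_i$ and $q_i\in Q_{\lambda_i}(b)$ with $\sum_i\mu_iq_i=0$.

The $\lambda_i$ are not all equal, since otherwise $0\in Q_{\lambda_1}(b)$. Say $\lambda_1\ne\lambda_2$. Two distinct elements of $\Lambda$ are linearly independent, so
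$$(\nu_b,0),\qquad(q_1,\lambda_1),\qquad(q_2,\lambda_2)$$
are linearly independent. The set of independent triples is a countable union of products of three closed balls. It therefore suffices to consider the set $U'$ of those $b$ whose triple lies in one such product. By compactness, all triples in this product are uniformly independent.

Apply Lemma 4.3 to $U'$ once with $(q_1,\lambda_1)$ and once with $(q_2,\lambda_2)$. We obtain two covers of $\{(v_b,b):b\in U'\}$. The intersection of a plate of the first cover with a plate of the second has diameter at most $2\varepsilon$. It has width at most $C\varepsilon^2$ in three uniformly independent directions of $\mathbb R^{m+2}$. So it lies within $C\varepsilon^2$ of an $(m-1)$-dimensional disc of radius $C\varepsilon$, and its projection onto $\mathbb R^m$ has volume at most $C\varepsilon^{m+1}$.

Divide $\mathbb R^{m+2}$ into cubes $R$ of side $\varepsilon$. Let $n_i(R)$ be the number of plates of the $i$th cover that meet $R$. Then $\sum_Rn_i(R)\le C\varepsilon^{-m}$, and the projection of $R$ has volume $\varepsilon^m$. By the inequality $\min\{1,t\}\le\sqrt t$ and the Cauchy–Schwarz inequality,
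$$\operatorname{vol}U'\le C\varepsilon^m\sum_R\min\{1,\varepsilon\,n_1(R)n_2(R)\}\le C\varepsilon^{m+1/2}\sum_R\sqrt{n_1(R)n_2(R)}\le C\varepsilon^{1/2}.$$
Thus $U'$ is null. □

**Remark 4.5.** If $F=\{f\}$ is single-valued, no restriction on $n$ is needed. In this case $f_\lambda$ is linear in $\lambda$, so Lemma 3.2 provides a single $\bar\lambda_b$. Lemma 2.5 with $x_\pm(b)=f(\sigma_b(\pm1))$ and $\nu_1(b)=-\bar\lambda_b$ shows that $U$ is null. This is essentially the theorem of [12]. The failures in the next section are therefore specific to set-valued objectives.

## 5. Ill-posedness of convex set optimization under linear perturbations

We call $(F,M)\in\mathcal C^\star_n$ *stably ill-posed* if $\mathcal I^\star(F,M)$ contains a neighbourhood of zero. Replacing $M$ by $M\times\{0\}$ preserves this property, so each example is needed only in the lowest dimension claimed. By Proposition 3.1, we must find a nonstrict minimal solution for every small $T$. We denote the columns of $T$ by $T_1,T_2,\dots$, and put
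$$\lambda(t):=e_1+te_2\in\Lambda,\qquad|t|\le4.$$

Let $\Omega$ be a compact metric space and let $\theta:\Omega\to\mathbb R$ be continuous and injective. Put
$$\xi_\omega:=(\theta(\omega),\theta(\omega)^2),\qquad W:=\operatorname{conv}\{\xi_\omega:\omega\in\Omega\},\qquad\chi_\omega(\xi):=\xi_2-2\theta(\omega)\xi_1+\theta(\omega)^2 .$$
The function $\chi_\omega$ is affine, and $\chi_\omega(\xi_{\omega'})=(\theta(\omega')-\theta(\omega))^2$. So it is nonnegative on $W$ and vanishes there only at $\xi_\omega$.

**Lemma 5.1.** *Let $z_1,\dots,z_r,c:\Omega\to\mathbb R^k$ be continuous. Let $H:W\times[-1,1]\rightrightarrows\mathbb R^k$ be the map whose graph is the convex hull of the points $(\xi_\omega,s,z_i(\omega)+sc(\omega))$, where $\omega\in\Omega$, $|s|\le1$ and $1\le i\le r$. Then $H$ is Hausdorff continuous with nonempty compact convex values, and*
$$H(\xi_\omega,s)=\operatorname{conv}\{z_1(\omega),\dots,z_r(\omega)\}+sc(\omega).$$

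*Proof.* The formula follows from the properties of $\chi_\omega$. The graph is compact and convex, so only lower semicontinuity at a point $x=(\xi,s)$ needs proof.

Suppose that $\xi$ is not an extreme point of the planar set $W$. Near $x$, the domain then coincides with a polyhedron. So every nearby point of the domain is $x'=(1-t)x+tx''$, with $x''$ in the domain and $0\le t\le C|x'-x|$. The inclusion $H(x')\supseteq(1-t)H(x)+tH(x'')$ gives lower semicontinuity.

Otherwise, $\xi=\xi_\omega$ for some $\omega$. Let $(\xi',s')\to(\xi_\omega,s)$, and write $\xi'=\sum_j\pi_j\xi_{\omega_j}$ as a convex combination. Then $\sum_j\pi_j(\theta(\omega_j)-\theta(\omega))^2=\chi_\omega(\xi')\to0$. Since $\theta^{-1}$ is continuous, the weights concentrate at $\omega$. Hence the subset $\sum_j\pi_jH(\xi_{\omega_j},s')$ of $H(\xi',s')$ converges to $H(\xi_\omega,s)$. □

**Theorem 5.2.** *For every $n\ge3$, the class $\mathcal C^u_n$ contains a stably ill-posed problem.*

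*Proof.* Let $\Omega\subseteq[0,1/10]$ be a Cantor set and let $\theta(\omega)=\omega$. Choose a continuous surjection $c:\Omega\to\mathbb B\subseteq\mathbb R^m$. Put $M:=W\times[-1,1]$. For $j=\pm1$, define the affine map
$$\ell_j(\xi,s):=(j\xi_1+\xi_2)e_1+2je_2+s(e_1-je_2).$$
For $j,r\in\{-1,1\}$, there is a continuous map $h_{j,r}:M\to\mathbb R^m$ such that $\lambda\cdot h_{j,r}$ is convex for all $\lambda\in\Lambda$ and
$$h_{j,r}(\xi_\omega,s)=\ell_j(\xi_\omega,r)+(s-r)c(\omega).$$
Indeed, expand the right-hand side in a basis contained in $K$. Extend each coordinate by the continuous convex function $\min H$ given by Lemma 5.1 with $k=1$.

Let $F(x)$ be the convex hull of the six points $\ell_j(x)$ and $h_{j,r}(x)$. Each $f_\lambda$ is a maximum of convex functions, so $(F,M)\in\mathcal C^u_3$. Since $\ell_j(\xi_\omega,s)=\sum_r\frac{1+rs}2h_{j,r}(\xi_\omega,s)$, we have $F(\xi_\omega,s)=F(\xi_\omega,0)+sc(\omega)$.

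Let $T$ be small, and choose $\omega$ with $c(\omega)=-T_3$. Then $F_T$ is constant on $I:=\{\xi_\omega\}\times[-1,1]$. Choose $t_j=j+O(\|T\|)$ such that $\lambda_j:=\lambda(t_j)$ is orthogonal to $e_1-je_2+T_3$. On $I$, we have
$$\lambda_j\cdot(\ell_j-h_{j,r})=0,\qquad\lambda_j\cdot(\ell_j-h_{-j,r})=2j\xi_1+4-2r+O(\|T\|)>0 .$$
Hence $f^T_{\lambda_j}\ge g_j:=\lambda_j\cdot(\ell_j+T)$ on $M$, with equality on $I$.

The affine function $g_j$ does not depend on $s$, and its gradient in $\xi$ is $(j,1)+O(\|T\|)$. The gradient of $\chi_\omega$ is $(-2\omega,1)$, and $|2\omega|\le1/5$. So $\chi_\omega$ is, up to a constant, a positive combination of $g_1$ and $g_{-1}$.

Let $\bar x\in I$, and suppose that $x=(\xi,s)$ satisfies $F_T(x)\le^uF_T(\bar x)$. Then $g_j(x)\le g_j(\bar x)$ for $j=\pm1$. Thus $\chi_\omega(\xi)\le0$, that is, $x\in I$. Therefore $\bar x$ is minimal and not strict. □

For the lower order, Lemma 4.3 rules out such a direct construction. The next lemma provides a replacement. Its set $c(\Omega)$ is thin for three moving functionals in the sense of (ii), and large in the sense of (iii).

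**Lemma 5.3.** *Let $(\bar t_1,\bar t_2,\bar t_3):=(-3,1,2)$ and $0<\eta\le1/20$. There are a compact metric space $\Omega$ and continuous maps $\theta,t_1,t_2,t_3:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^m$ with the following properties.*

*(i) $\theta$ is injective, and $|\theta|$, $|t_i-\bar t_i|$ and $|c|$ are at most $\eta$.*

*(ii) For all $\omega,\omega'\in\Omega$ and $i=1,2,3$,*
$$|\lambda(t_i(\omega))\cdot\Delta c|\le(\Delta t_i)^2+(\Delta\theta)^2 .$$

*(iii) For all sufficiently small $b,b'\in\mathbb R^m$, the line $b+\mathbb R(e_2+b')$ meets $c(\Omega)$.*

*Proof.* Put $\gamma:=11/23$. Fix an integer $R>9^{22}$ and put $B:=9R$. Then
$$R^{1/3}\le B^\gamma,\qquad B^{2\gamma}<R.\tag{10}$$
Let $\Omega:=\{-2R,\dots,2R\}^{\mathbb Z}$, with elements $\omega=(a_k)$ and $\omega'=(a'_k)$. The constants below may depend on $R$ and $\eta$.

*Step 1: the codes.* Partition the positive integers into sets $J_0,J_1,J_2,J_3$ consisting of $11,4,4,4$ residue classes modulo $23$ respectively. Put $J:=J_1\cup J_2\cup J_3$. Define $d_0$ on $\mathbb Z$ and $d_1,d_2,d_3$ on $J$ by
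$$d_0(k):=\begin{cases}k,&k\in J_0,\\k^2,&k\notin J_0,\end{cases}\qquad d_i(k):=\begin{cases}4k/3,&k\in J_i,\\k,&k\in J\setminus J_i.\end{cases}$$
For $0\le i\le3$, list the domain of $d_i$ in nondecreasing order of $d_i$, and let $\pi_i(k)\ge1$ be the position of $k$. Since $\frac8{23}+\frac34\cdot\frac4{23}=\gamma$, counting gives
$$\pi_0(k)=\gamma k+O(\sqrt k)\ \ (k\in J_0),\qquad\pi_i(k)=\gamma d_i(k)+O(1)\ \ (k\in J,\ 1\le i\le3).\tag{11}$$
Define
$$\theta:=\eta\sum_{k\in\mathbb Z}a_kB^{-\pi_0(k)},\qquad t_i:=\bar t_i+\eta\sum_{k\in J}a_kB^{-\pi_i(k)} .$$
We have $4R/(B-1)\le1/2$. So the bounds on $\theta$ and $t_i$ in (i) hold. Moreover, $a_k\ne a'_k$ implies $|\Delta\theta|\ge\frac\eta2B^{-\pi_0(k)}$ and, if $k\in J$, also $|\Delta t_i|\ge\frac\eta2B^{-\pi_i(k)}$. In particular, $\theta$ is injective.

Put $D_i:=(\Delta t_i)^2+(\Delta\theta)^2$. By (10) and (11), every $k\ge1$ with $a_k\ne a'_k$ satisfies
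$$R^{-4k/3}\le CD_i,\qquad\text{and}\qquad R^{-k}\le CD_i\ \text{ if }k\notin J_i.\tag{12}$$

*Step 2: the map $c$.* Let $t_i^{[k]}$ be obtained from $t_i$ by keeping only the terms with index less than $k$. By (10) and (11),
$$|t_i-t_i^{[k]}|\le CR^{-k/3}.\tag{13}$$
The vector $p(t):=e_1-t^{-1}e_2$ is orthogonal to $\lambda(t)$. Put $p_k:=e_1$ for $k\in J_0$, and $p_k:=p(t_j^{[k]})$ for $k\in J_j$ with $1\le j\le3$. Then $p_k$ depends only on $a_1,\dots,a_{k-1}$. Define
$$\hat c(\omega):=\sum_{k\ge1}a_kR^{-k}p_k(\omega).$$

We claim that $|\lambda(t_i(\omega))\cdot\Delta\hat c|\le CD_i$. If $\omega$ and $\omega'$ agree at all positive indices, then $\Delta\hat c=0$. Otherwise, let $k_0$ be the first positive index at which they differ. Put $\tilde p_k:=e_1$ for $k\in J_0$, and $\tilde p_k:=p(t_j(\omega))$ for $k\in J_j$ with $1\le j\le3$. We have $t_j^{[k_0]}(\omega)=t_j^{[k_0]}(\omega')$. So, by (13), for $k\ge k_0$ both $p_k(\omega)$ and $p_k(\omega')$ are within $CR^{-k_0/3}$ of $\tilde p_k$. Thus
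$$\Delta\hat c=\sum_{k\ge k_0}(a'_k-a_k)R^{-k}\tilde p_k+O(R^{-4k_0/3}).$$
The functional $\lambda(t_i(\omega))$ annihilates the terms with $k\in J_i$. The remaining terms, if any, sum to $O(R^{-k_1})$, where $k_1$ is the first positive index outside $J_i$ with $a_{k_1}\ne a'_{k_1}$. The claim now follows from (12).

Let $\check c$ be a continuous function of $(a_k)_{k\le0}$ onto the unit ball of $\operatorname{span}\{e_3,\dots,e_m\}$, with $\check c=0$ if $m=2$. For a sufficiently small $\delta>0$, the map $c:=\delta(\hat c+\check c)$ satisfies (i) and (ii).

*Step 3: proof of (iii).* Let $b,b'$ be small. Choose a small $r$ with $\lambda(r)\cdot(e_2+b')=0$. Then $\alpha_k:=\lambda(r)\cdot p_k\in[\frac12,2]$ for all $k$ and $\omega$, and $\tau:=\lambda(r)\cdot b/\delta$ satisfies $|\tau|\le1$.

We choose $a_1,a_2,\dots$ successively so that $\rho_k:=\tau-\sum_{j=1}^ka_jR^{-j}\alpha_j$ satisfies $|\rho_k|\le R^{-k}$. Once $a_1,\dots,a_{k-1}$ are chosen, $\alpha_k$ is determined. Take for $a_k$ a nearest integer to $\rho_{k-1}R^k/\alpha_k$. Then $|a_k|\le2R$ and $|\rho_k|\le R^{-k}$.

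In the limit, $\lambda(r)\cdot(\delta\hat c-b)=0$. Hence there is $\beta$, with $|\beta|\le C(\delta+|b|)$, such that $b+\beta(e_2+b')$ and $\delta\hat c$ have the same first two coordinates. The remaining coordinates of $b+\beta(e_2+b')$ have norm at most $|b|+|\beta||b'|\le\delta$. We match them by choosing $(a_k)_{k\le0}$, which does not change $\hat c$. □

**Theorem 5.4.** *For every $n\ge4$, the class $\mathcal C^l_n$ contains a stably ill-posed problem whose objective has a compact convex graph.*

*Proof.* Take the maps of Lemma 5.3, where $\eta$ is a small constant specified below. Put $(\kappa_1,\kappa_2,\kappa_3):=(0,1,-1)$ and
$$z_i:=(t_i^2+\kappa_i\theta+2\theta^2)e_1-2t_ie_2\qquad(i=1,2,3).$$
Let $H$ be given by Lemma 5.1 for $z_1,z_2,z_3,c$. Define
$$M:=W\times[-1,1]^2,\qquad F(\xi,s,y):=H(\xi,s)+ye_2 .$$
The graph of $F$ is compact and convex, and $(F,M)\in\mathcal C^l_4$.

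Let $T$ be small and put $d:=e_2+T_4$. By Lemma 5.3 (iii), there are $\omega$ and $\beta$ with $c(\omega)+T_3=\beta d$. With $\bar x:=(\xi_\omega,0,0)$, Lemma 5.1 gives
$$F_T(\xi_\omega,s,y)=F_T(\bar x)+(y+\beta s)d.\tag{14}$$
So $F_T$ is constant on a nondegenerate segment through $\bar x$. It remains to show that $\bar x$ is minimal.

Write $\theta,t_i,c$ for the values at $\omega$, use primes for the values at an arbitrary $\omega'$, and put $\lambda_i:=\lambda(t_i)$. Then $\lambda_i\cdot z'_j=(t'_j-t_i)^2-t_i^2+\kappa_j\theta'+2\theta'^2$. For all $j$ and $|s|\le1$, it follows that
$$\lambda_i\cdot(z'_j+sc')\ge-t_i^2+\kappa_i\theta'+2\theta'^2-(\theta'-\theta)^2+s\,\lambda_i\cdot c.\tag{15}$$
For $j=i$, this follows from Lemma 5.3 (ii). For $j\ne i$, it follows from
$$(t'_j-t_i)^2\ge(1-2\eta)^2\ge10\eta\ge|(\kappa_j-\kappa_i)\theta'|+|\lambda_i\cdot(c'-c)|.$$

The right-hand side of (15) is an affine function of $(\xi_{\omega'},s)$, and equality holds for $\omega'=\omega$ and $j=i$. Passing to the convex hull, we obtain $f^T_{\lambda_i}\ge g_i$ on $M$, with equality at $\bar x$, where
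$$g_i(\xi,s,y):=-t_i^2+\kappa_i\xi_1+2\xi_2-\chi_\omega(\xi)+\lambda_i\cdot(\xi_1T_1+\xi_2T_2)+(y+\beta s)\,\lambda_i\cdot d .$$

In the variables $(\xi_1,\xi_2,y+\beta s)$, the gradient of $g_i$ is $(\kappa_i,1,\bar t_i)+O(\eta+\|T\|)$ and the gradient of $\chi_\omega$ is $(0,1,0)+O(\eta)$, with absolute constants. The vectors $(0,1,-3)$, $(1,1,1)$ and $(-1,1,2)$ form a basis, and their mean is $(0,1,0)$. Hence, if $\eta$ and $\|T\|$ are small enough, there are $\mu_i>0$ such that $\sum_i\mu_ig_i-\chi_\omega$ is constant. Also $\lambda_i\cdot d\ne0$.

Suppose that $x=(\xi,s,y)$ satisfies $F_T(x)\le^lF_T(\bar x)$. Then $g_i(x)\le g_i(\bar x)$ for all $i$, while
$$\sum_i\mu_i(g_i(x)-g_i(\bar x))=\chi_\omega(\xi)\ge0.$$
So $\xi=\xi_\omega$ and $g_i(x)=g_i(\bar x)$ for all $i$. This gives $y+\beta s=0$, and $F_T(x)=F_T(\bar x)$ by (14). Therefore $\bar x$ is minimal and not strict. □

We turn to Lipschitz objectives. The following lemma prescribes some of the lower scalarizations of a map.

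**Lemma 5.5.** *Let $\{\psi_i\}$ be a nonempty family of convex functions with a common Lipschitz constant on a nonempty compact convex set $M\subseteq\mathbb R^n$. Let $r_i\in\mathbb B\subseteq\mathbb R^{m-1}$ satisfy $|\psi_i-\psi_j|\le|r_i-r_j|^2$ on $M$. Then there is a Lipschitz map $G$ with $(G,M)\in\mathcal C^l_n$ such that $G(x)$ depends only on the numbers $\psi_i(x)$, and*
$$\min_{y\in G(x)}(1,r_i)\cdot y=\psi_i(x)-|r_i|^2 .$$

*Proof.* For $y'\in2\mathbb B\subseteq\mathbb R^{m-1}$, put $\Gamma(x,y'):=\sup_j(\psi_j(x)-|r_j|^2-r_j\cdot y')$. This function is convex and Lipschitz. Define
$$G(x):=\{(y_1,y'):|y'|\le2,\ \Gamma(x,y')\le y_1\le\max\Gamma\}.$$
Then $G$ is Lipschitz and has a compact convex graph. Clearly, $\Gamma(x,y')+r_i\cdot y'\ge\psi_i(x)-|r_i|^2$. At $y'=-2r_i$, the left-hand side equals $\sup_j(\psi_j(x)-|r_j-r_i|^2)-|r_i|^2=\psi_i(x)-|r_i|^2$. □

**Theorem 5.6.** *The class $\mathcal C^\star_n$ contains a stably ill-posed problem with a Lipschitz objective in each of the following cases:*

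*(i) $\star=u$ and $n\ge m+2$;*

*(ii) $\star=l$, $m\ge4$ and $n\ge m+2$;*

*(iii) $\star=l$ and $n\ge m+3$.*

*Proof.* We use a coding of Whitney type. For $|\tau|\le\frac12$, fix an expansion $\tau=\sum_{k\ge1}27^{-k}\,(1,3,9)\cdot\epsilon_k$ with $\epsilon_k\in\{-1,0,1\}^3$. Put $r_\tau:=12\sum_k4^{-k}\epsilon_k\in\mathbb R^3$. If two expansions first differ at $k$, then $|\Delta\tau|\le27^{1-k}$ and $|\Delta r|\ge4^{1-k}$. Hence
$$|\tau-\tau'|\le|r_\tau-r_{\tau'}|^2.\tag{16}$$
If $\epsilon_k$ is the first nonzero digit, then $|\tau|\ge\frac1227^{-k}$. So $r_0=0$ and $r_\tau\to0$ as $\tau\to0$. Below, $\tau$ ranges over a fixed interval around zero on which $|r_\tau|\le1$.

(i) and (ii). Let $M:=[-1,1]^{m+2}$, with points $x=(a,z,s)$ and $z\in\mathbb R^m$. Put
$$\psi_\tau(x):=\max\{|a-\tau|,\ |2z_1-s\tau|\}.$$
In case (i), put
$$G(x):=\operatorname{conv}\{\pm(ae_1-e_2),\ \pm(2z_1e_1-se_2)\},\qquad\lambda^\tau:=\lambda(\tau).$$
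In case (ii), regard $r_\tau$ as a vector of $\mathbb R^{m-1}$ and put $\lambda^\tau:=(1,r_\tau)$. Since $|\psi_\tau-\psi_{\tau'}|\le|\tau-\tau'|$, inequality (16) allows us to take $G$ from Lemma 5.5.

In both cases, $(G,M)\in\mathcal C^\star_{m+2}$ and $\lambda^\tau\to e_1$ as $\tau\to0$. Moreover:

- $G$ is Lipschitz and depends only on $(a,z_1,s)$.
- On the set $\{2z_1=sa\}$, it depends only on $a$.
- Its scalarization at $\lambda^\tau$ is $\psi_\tau$ plus a constant.

Define $F(x):=z+G(x)$. Let $T$ be small and put $Sx:=z+Tx$. There is $c\in\mathbb R^m$ with $|c|\le C\|T\|$ and $S(0,c,1)=0$. Put $\tau:=2c_1$. Then $F_T$ is constant on the segment $\sigma(s):=(\tau,sc,s)$, and $\psi_\tau$ vanishes on it.

Suppose that $F_T(x)\le^\star F_T(\sigma(0))$. Write $x=\sigma(s)+h$ with $h=(\alpha,\zeta,0)$, and put $\vartheta:=\psi_\tau(x)=\max\{|\alpha|,2|\zeta_1|\}$. The Hausdorff distance between $G(x)$ and $G(\sigma(s))$ is at most $C\vartheta$. By (3) and the definition of $S$,
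$$\lambda^\tau\cdot Sh\le-\vartheta,\qquad\lambda\cdot Sh\le C\vartheta\ \ (\lambda\in\Lambda),\qquad e_1\cdot Sh\ge-\tfrac12\vartheta-\|T\||h| .$$
The last two inequalities, used with $\lambda=(1,r)$ and $|r|\le1$, give $|Sh|\le C(\vartheta+\|T\||h|)$. Also $|h|\le\vartheta+|Sh|+\|T\||h|$. So $|h|+|Sh|\le C\vartheta$ for small $T$, with $C$ independent of $T$. Consequently,
$$-\vartheta\ge\lambda^\tau\cdot Sh\ge-\tfrac12\vartheta-C(\|T\|+|\lambda^\tau-e_1|)\vartheta .$$
For small $T$, this forces $\vartheta=0$ and $h=0$. Thus $\sigma(0)$ is minimal and not strict.

(iii) Let $M:=[-1,1]^{m+3}$, with points $x=(w,s,y)$, where $w\in\mathbb R^3$ and $y\in\mathbb R^{m-1}$. The function
$$\Psi(w,s):=\sup_\tau\,(2r_\tau\cdot w-|r_\tau|^2+s\tau)$$
is convex and Lipschitz. By (16),
$$\Psi(r_\tau,s)=|r_\tau|^2+s\tau,\qquad\Psi(w,s)\ge\Psi(r_\tau,s)+2r_\tau\cdot(w-r_\tau).$$
Choose a simplex in $\mathbb R^3\times\mathbb R^{m-1}$ with zero in its interior, whose vertices $(k_i,\varrho_i)$ have distinct $\varrho_i\in\mathbb B$. After multiplying all $k_i$ by a small positive factor, Lemma 5.5 applies to the functions $k_i\cdot w$ and the vectors $\varrho_i$. It gives a map $G(w)$. Put $F(x):=(\Psi(w,s),y)+G(w)$. Then $F$ is Lipschitz and $(F,M)\in\mathcal C^l_{m+3}$.

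For small $T$, there is a small $(\tau,\beta)\in\mathbb R\times\mathbb R^{m-1}$ with $(\tau,\beta)+T(0,1,\beta)=0$. Then $F_T$ is constant on the segment $\sigma(s):=(r_\tau,s,s\beta)$. Let $x=\sigma(s)+h\in M$ with $h=(h_w,0,h_y)$. For $\lambda_i:=(1,\varrho_i)$, we have
$$f^T_{\lambda_i}(x)-f^T_{\lambda_i}(\sigma(s))\ge k_i\cdot h_w+\varrho_i\cdot h_y-C(|r_\tau|+\|T\|)|h| .$$
Zero is interior to the simplex. So, if $T$ is small and $h\ne0$, the right-hand side is positive for some $i$. Thus $\sigma(0)$ is minimal and not strict. □

Theorems 4.2, 4.4, 5.2, 5.4 and 5.6 together give the classification announced in the introduction.

**Theorem 5.7.** *Let $m\ge2$, and let $K\subseteq\mathbb R^m$ be a closed convex pointed solid cone. The following statements hold.*

*(i) $\mathcal I^l(F,M)$ is negligible for all $(F,M)\in\mathcal C^l_n$ iff $n\le3$.*

*(ii) $\mathcal I^u(F,M)$ is negligible for all $(F,M)\in\mathcal C^u_n$ iff $n\le2$.*

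*(iii) Suppose that $\star=u$, or that $\star=l$ and $(m,n)\notin\{(2,4),(3,5)\}$. Then $\mathcal I^\star(F,M)$ is negligible for all $(F,M)\in\mathcal C^\star_n$ with Lipschitz $F$ iff $n\le m+1$.*

*In each of (i)–(iii), if the inequality on $n$ fails, then the class in question contains a stably ill-posed problem.*

Our last example shows that, for the upper order, stable ill-posedness already occurs with finitely many affine scenarios.

**Example 5.8.** Let $K=\{y\in\mathbb R^2:y_1\ge4|y_2|\}$ and $M=[-1,1]^4$. Let $F(a,z_1,z_2,s)$ be the convex hull of the four outcomes
$$(z_1+a,\,z_2-1),\qquad(z_1-a,\,z_2+1),\qquad(3z_1,\,z_2-s),\qquad(-z_1,\,z_2+s).$$
This is the map of Theorem 5.6 (i) for $m=2$. For every sufficiently small $T$, the problem $(\mathbf{SOP}_T)$ with the upper order has a segment of minimal solutions with the same value, and it is not LP well-posed at any of them. By Theorem 4.2, no bicriteria problem given by finitely many affine scenarios on a compact convex subset of $\mathbb R^3$ behaves in this way.
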